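\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{A.\hspace{-1mm}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ax}{\bar{x}}
\newcommand{\tG}{\tilde{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Decentralized Multi-Task\\ Optimization With Compressed Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network whose nodes minimize a sum of expected convex costs under pairwise constraints while exchanging only compressed messages. Singh, Cao, Diggavi and Ba\c{s}ar proved that $T$ steps of their primal-dual method give suboptimality $O(T^{-1/2})$ and constraint violation $O(T^{-1/4})$, with either sample feedback or two-point bandit feedback. We give a short, self-contained proof for the same algorithms under the same assumptions. It telescopes one unweighted sum of three squared norms, and then reads the constraint violation off the multiplier update. One lemma covers both feedback models. The argument also sharpens the result. With $m$ constraints and compression factor $\omega$, the factor $(1+m)/\omega^2$ in the bounds becomes $1/\omega$, more values of the regularization parameter are allowed, and the whole vector of violations is bounded in mean square.
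\end{abstract}

\section{Introduction}

In multi-task optimization over a network, each node has its own decision variable, and the decisions of neighbors are tied together by inequality constraints. Koppel, Sadler and Ribeiro \cite{KSR17} treated such problems with a stochastic saddle-point method, and Cao and Ba\c{s}ar \cite{CB20} studied quantized messages, which leave a residual error. Singh, Cao, Diggavi and Ba\c{s}ar \cite{SCDB21} removed that error by compressing the difference between a node's parameter and the copy held by its neighbors. Their convergence theorems are the subject of this paper.

The proof in \cite{SCDB21}, the only one we know of, follows the regularized Lagrangian analysis of Mahdavi, Jin and Yang \cite{MJY12}, as does later work on unreliable links \cite{YC24}. It bounds a saddle-point gap against an arbitrary dual vector. It then unrolls the compression error into a weighted sum of past gradients, reorders the resulting double sum, solves a quadratic inequality for the regularization parameter, and maximizes over the dual vector. For bandit feedback, these steps are repeated with a smoothed Lagrangian and a further auxiliary function.

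Two other lines of work supply the tools for a shorter route. The first is primal error feedback, or EF21-P \cite{GTR22}, which is the same compression rule without projections or constraints. For Lipschitz convex costs, Sokolov and Richt\'arik \cite{SR24} analyze it through a weighted sum of the squared distance to the optimum and the squared compression error, and obtain a $1/\omega$ dependence. (They attribute the single-node case to an earlier anonymous manuscript.) The second is the drift-plus-penalty method \cite{N14,YNW17}, in which multipliers are queues and violations are bounded by queue lengths. Yu, Lee and Lee \cite{YLL26} apply it to a different regularized dual update, writing the violation as the final queue length plus the accumulated regularization. We borrow both ideas. From \cite{MJY12} we keep the use of dual regularization to offset the growth of the primal gradient.

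\subsection{Contributions}

The algorithms and rates are due to \cite{SCDB21}. Our contribution is a proof that needs none of the five steps listed above. It rests on two observations.
\begin{itemize}
\item \emph{One potential controls the whole iteration.} Add the squared distance to the optimum, the squared compression error and the squared norm of the multipliers, with no weights. In one step, the terms coupling primal and dual variables cancel, and compression is handled by completing a square.
\item \emph{The terms left after telescoping bound the violation.} They are $\|\lambda^{T+1}\|^2+\theta\sum_t\|\lambda^t\|^2$, where $\theta$ is the rate at which the multipliers $\lambda^t$ decay. On every sample path the cumulative violation is at most $\lambda^{T+1}+\theta\sum_t\lambda^t$, so the Cauchy--Schwarz inequality finishes the proof.
\end{itemize}
Bandit feedback changes only the second moment and the bias of the gradient estimate, and needs no second convergence argument. Theorem~\ref{thm:sample} implies \cite[Theorem~1]{SCDB21} with its constants and its full parameter range. Theorem~\ref{thm:bandit} does the same for \cite[Theorem~2]{SCDB21}, after restoring one lower-order term that was dropped in the last step of its proof. We show that this term cannot be left out.

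\subsection{Paper Organization}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:sample} treats sample feedback and contains the entire convergence argument (Lemma~\ref{lem:main}). Section~\ref{sec:bandit} applies that lemma to bandit feedback. Appendix~\ref{sec:app} concerns the dropped term and is not used in the proofs.

\section{Problem Formulation}\label{sec:problem}

An undirected graph has nodes $1,\dots,n$ and neighbor sets $\cN_i$. As in \cite[Section~3.1]{SCDB21}, $m=\sum_i|\cN_i|$ counts ordered pairs of neighbors. Node $i$ chooses $x_i\in\X\subset\R^d$ and has expected cost $F_i(x_i)=\E f_i(x_i,\xi_i)$, where $\xi_i\sim\mathcal P_i$. Neighbors share a constraint function $g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)$. Stacking the decisions into $x\in\X^n$ and the constraints into $g(x)\in\R^m$, the problem is
\begin{equation}
\min_{x\in\X^n}\ F(x):=\sum_{i=1}^nF_i(x_i)\qquad\text{subject to}\quad g(x)\le0 .
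\end{equation}
Let $x^*$ be a solution and $F^*=F(x^*)$. Norms are Euclidean. Vector inequalities and the positive part $[\cdot]^+$ are taken coordinatewise.

Messages pass through a possibly random map $\cC:\R^d\to\R^d$ which, for some $\omega\in(0,1)$, satisfies the contraction property of \cite{SCJ18}:
\begin{equation}\label{eq:comp}
\E\|z-\cC(z)\|^2\le(1-\omega)\|z\|^2\qquad\text{for all }z .
\end{equation}
On stacked vectors $\cC$ acts node by node, so \eqref{eq:comp} still holds. Every random draw, including those made by $\cC$, is independent of the past.

\section{Compressed optimization with Sample feedback}\label{sec:sample}

In this model, node $i$ draws $\xi_i^t\sim\mathcal P_i$ at step $t$ and can differentiate $f_i(\cdot,\xi_i^t)$.

\subsection{Algorithm: Sample Feedback}

We write the method in a form that also covers Section~\ref{sec:bandit}. Let $\Y\subseteq\X$ be closed and convex, and let $\Pi$ be the projection onto $\Y^n$. Fix a step size $\eta>0$ and a regularization parameter $\delta>0$, and put $\theta=\delta\eta^2$. The state consists of raw parameters $\tx^t$, their shared copies $\hx^t$, and multipliers $\lambda^t\in\R^m$. Start from $\hx^1=\tx^1\in\Y^n$ and $\lambda^1=0$. For $t=1,\dots,T$, set $x^t=\Pi(\hx^t)$, obtain an estimate $v^t$ of the cost gradient at $x^t$, and update
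\begin{align}
\tx^{t+1}&=\Pi(\tx^t-\eta p^t),\qquad\text{where }\ p^t=v^t+\nabla g(x^t)^{\mathsf T}\lambda^t,\label{eq:primal}\\
\hx^{t+1}&=\hx^t+\cC(\tx^{t+1}-\hx^t),\label{eq:copy}\\
\lambda^{t+1}&=\big[(1-\theta)\lambda^t+\eta g(x^t)\big]^+.\label{eq:dual}
\end{align}
Here $\nabla g$ is the Jacobian of $g$. The output is $\ax=\frac1T\sum_{t=1}^Tx^t$.

Algorithm~1 of \cite{SCDB21} is the case
\begin{equation}\label{eq:sample}
\Y=\X,\qquad v_i^t=\nabla f_i(x_i^t,\xi_i^t).
\end{equation}
Indeed, $\lambda_{ij}^t$ and $\lambda_{ji}^t$ follow the same recursion and so coincide. Hence block $i$ of $\nabla g(x^t)^{\mathsf T}\lambda^t$ is the sum $2\sum_{j\in\cN_i}\lambda^t_{ij}\nabla_{x_i}g_{ij}(x_i^t,x_j^t)$ used there.

\subsection{Main Result: Sample Feedback}

The assumptions are those of \cite{SCDB21}.

\begin{assumption}
$\X$ is closed and convex, and $\|z\|\le R/\sqrt n$ for all $z\in\X$.
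\end{assumption}
\begin{assumption}
Each $f_i(\cdot,\xi_i)$ is convex, and each $g_{ij}$ is jointly convex.
\end{assumption}
\begin{assumption}
$\E\|\nabla f_i(\cdot,\xi_i)\|^2\le G_i^2$ on $\X$, and $\|\nabla g_{ij}\|\le\tG$ on $\X^2$. Put $G^2=\sum_iG_i^2$.
\end{assumption}
\begin{assumption}
$|g_{ij}|\le C_{ij}$ on $\X^2$. Put $C^2=\sum_i\sum_{j\in\cN_i}C_{ij}^2$.\footnote{This is the value of $C^2$ used in the proofs of \cite{SCDB21}. The definition printed there has a stray square root.}
\end{assumption}

Both theorems use the parameters
\begin{equation}\label{eq:param}
\eta=\frac a{\sqrt T}\quad(a>0),\qquad
\frac{8m\tG^2}{\omega}\le\delta\le\frac1{2\eta^2},\qquad
\rho:=\frac{1+\theta T}{\eta T}=\frac{\delta a+1/a}{\sqrt T}.
\end{equation}

\begin{theorem}\label{thm:sample}
Assume A.1--A.4 and \eqref{eq:param}, and let $K=4G^2/\omega+C^2$. With sample feedback \eqref{eq:sample},
\begin{equation}\label{eq:s1}
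\E F(\ax)-F^*\le\varepsilon:=\frac{2R^2}{a\sqrt T}+\frac{aK}{\sqrt T},
\qquad
\E\big\|[g(\ax)]^+\big\|^2\le2\rho(\varepsilon+2GR).
\end{equation}
In particular, for every pair of neighbors,
\begin{equation}\label{eq:s2}
\E g_{ij}(\ax_i,\ax_j)\le
\frac{\sqrt{4GR/a}+\sqrt{4\delta aGR}}{T^{1/4}}
+\frac{\sqrt{2(2R^2\delta+K)}+\sqrt{2\delta a^2K}+2R/a}{\sqrt T}.
\end{equation}
\end{theorem}

For fixed $a$ and $\delta$, the suboptimality is thus $O(T^{-1/2})$ and the violation is $O(T^{-1/4})$.

This contains \cite[Theorem~1]{SCDB21}. The interval prescribed there for $\delta$ is the solution set of
\begin{equation}\label{eq:old}
\delta(1-2\delta\eta^2)\ge8(1+m)\tG^2/\omega^2,
\end{equation}
and the lower bound imposed on $T$ says that this set is nonempty. Every such $\delta$ satisfies \eqref{eq:param}. The constraint bound stated there is \eqref{eq:s2} with $GR$ doubled and $K$ increased to $4(1+m)G^2/\omega^2+C^2$. The cost bound stated there is $\varepsilon$ with $K$ increased to $4(1+m)G^2/\omega^2+2C^2$.

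\subsection{Convergence analysis}

\subsubsection{Preliminaries}

By A.1 and A.4, the set $\X^n$ has diameter at most $2R$, and $\|g\|\le C$ on it. The $m$ rows of $\nabla g$ have norm at most $\tG$, so $\|\nabla g(x)^{\mathsf T}\lambda\|\le\sqrt m\,\tG\|\lambda\|$ and $g$ is $\sqrt m\,\tG$-Lipschitz. The function $F$ is $G$-Lipschitz, because
\[
F(x)-F(x')\le\sum_i\E\ip{\nabla f_i(x_i,\xi_i)}{x_i-x_i'}\le G\|x-x'\|.
\]

\subsubsection{Proof of Theorem \ref{thm:sample}}

The next lemma allows a bias $\beta$, which is zero for sample feedback.

\begin{lemma}\label{lem:main}
Run \eqref{eq:primal}--\eqref{eq:dual} under A.1--A.4 and \eqref{eq:param}. Suppose that a point $y\in\Y^n$ and constants $\Gamma,\beta$ satisfy, for all $t$,
\begin{equation}\label{eq:hyp}
\E\|v^t\|^2\le\Gamma^2,\qquad
\E\ip{p^t}{x^t-y}\ge\E\big[F(x^t)-F^*+\ip{\lambda^t}{g(x^t)}\big]-\beta .
\end{equation}
Then, with $\varepsilon=\frac{2R^2}{\eta T}+\eta\big(\frac{4\Gamma^2}{\omega}+C^2\big)+\beta$,
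\begin{equation}\label{eq:master}
\E F(\ax)-F^*+\frac1{2\rho}\E\big\|[g(\ax)]^+\big\|^2\le\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Consider the potential
\[
V_t=\|\tx^t-y\|^2+\|\tx^t-\hx^t\|^2+\|\lambda^t\|^2 .
\]
Fix $t$, and write $s=\|\tx^t-\hx^t\|$ and $b=\eta\|p^t\|$. The map $\Pi$ is nonexpansive and fixes $y$ and $\tx^t$. In particular, $\|x^t-\tx^t\|\le s$ and $\|\tx^{t+1}-\hx^t\|\le s+b$. Using \eqref{eq:comp} and $\theta\le\frac12$, the three updates give
\begin{align}
\|\tx^{t+1}-y\|^2&\le\|\tx^t-y\|^2-2\eta\ip{p^t}{x^t-y}+2sb+b^2,\label{eq:a}\\
\E\|\tx^{t+1}-\hx^{t+1}\|^2&\le(1-\omega)\,\E(s+b)^2,\label{eq:b}\\
(1+\theta)\|\lambda^{t+1}\|^2&\le\frac{\|(1-\theta)\lambda^t+\eta g(x^t)\|^2}{1-\theta}
\le(1-\theta)\|\lambda^t\|^2+2\eta\ip{\lambda^t}{g(x^t)}+2\eta^2C^2.\label{eq:c}
\end{align}
Completing the square in $s+b$, and then using $8m\tG^2/\omega\le\delta$, we get
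\begin{align*}
2sb+b^2+(1-\omega)(s+b)^2&\le s^2+4b(s+b)-\omega(s+b)^2\\
&\le s^2+\frac{4b^2}{\omega}\ \le\ s^2+\frac{8\eta^2}{\omega}\|v^t\|^2+\theta\|\lambda^t\|^2 .
\end{align*}
Add \eqref{eq:a}--\eqref{eq:c} in expectation and apply \eqref{eq:hyp}. The terms $\ip{\lambda^t}{g(x^t)}$ cancel, leaving
\[
\E\Big[V_{t+1}+\theta\|\lambda^{t+1}\|^2+2\eta\big(F(x^t)-F^*\big)\Big]
\le\E V_t+2\eta^2\Big(\frac{4\Gamma^2}{\omega}+C^2\Big)+2\eta\beta .
\]
Now sum over $t$. Since $\lambda^1=0$, $V_1\le4R^2$, $V_{T+1}\ge\|\lambda^{T+1}\|^2$ and $F$ is convex,
\begin{equation}\label{eq:tele}
\E F(\ax)-F^*+\frac{\E Q}{2\eta T}\le\varepsilon,
\qquad\text{where}\quad Q=\|\lambda^{T+1}\|^2+\theta\sum_{t=1}^T\|\lambda^t\|^2 .
\end{equation}

It remains to bound the violation by $Q$. By \eqref{eq:dual}, $\eta g(x^t)\le\lambda^{t+1}-\lambda^t+\theta\lambda^t$. Summing, and using the convexity of $g$ and $\lambda^t\ge0$,
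\[
\eta T\,[g(\ax)]^+\le\lambda^{T+1}+\theta\sum_{t=1}^T\lambda^t .
\]
The weights on the right add up to $1+\theta T=\rho\eta T$. So the Cauchy--Schwarz inequality gives $(\eta T)^2\|[g(\ax)]^+\|^2\le\rho\eta T\,Q$, which turns \eqref{eq:tele} into \eqref{eq:master}.
\end{proof}

To apply the lemma, note that convexity of $g$ and $\lambda^t\ge0$ give, for any $y\in\X^n$,
\begin{equation}\label{eq:convex}
\ip{p^t}{x^t-y}\ge\ip{v^t}{x^t-y}+\ip{\lambda^t}{g(x^t)}-\ip{\lambda^t}{g(y)} .
\end{equation}
Take $y=x^*$. Then $\ip{\lambda^t}{g(y)}\le0$, and $\E\ip{v^t}{x^t-y}\ge\E F(x^t)-F^*$ by convexity of the $f_i$. Thus \eqref{eq:hyp} holds with $\Gamma=G$ and $\beta=0$. Both parts of \eqref{eq:s1} follow from \eqref{eq:master}, the second because $F(\ax)-F^*\ge-2GR$. Finally, $\E g_{ij}(\ax_i,\ax_j)\le(\E\|[g(\ax)]^+\|^2)^{1/2}$ and
\begin{equation}\label{eq:expand}
2\rho(\varepsilon+2GR)=\frac{4GR/a+4\delta aGR}{\sqrt T}+\frac{2(2R^2\delta+K)+2\delta a^2K+4R^2/a^2}{T}.
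\end{equation}
Subadditivity of the square root gives \eqref{eq:s2}.\hfill$\square$

\section{Compressed optimization with Bandit feedback}\label{sec:bandit}

Now node $i$ sees only two values of $f_i(\cdot,\xi_i^t)$ at step $t$. To leave room for the two queries, \cite{SCDB21} adds one assumption.

\begin{assumption}
$\X$ contains the ball of radius $r>0$ about some point $y_0$.
\end{assumption}

\subsection{Algorithm: Bandit Feedback}

Fix a query radius $\zeta\in(0,r]$ and put $\alpha=\zeta/r$. Algorithm~2 of \cite{SCDB21} is \eqref{eq:primal}--\eqref{eq:dual} with
\begin{equation}\label{eq:bandit}
\Y=(1-\alpha)\X+\alpha y_0,\qquad
v_i^t=\frac d{2\zeta}\big[f_i(x_i^t+\zeta u_i^t,\xi_i^t)-f_i(x_i^t-\zeta u_i^t,\xi_i^t)\big]u_i^t,
\end{equation}
where $u_i^t$ is uniform on the unit sphere and independent of $\xi_i^t$. By convexity, every point within distance $\zeta$ of $\Y$ lies in $\X$. This is the reason for the condition $\zeta\le r$, which is implicit in \cite{SCDB21}.

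\subsection{Main Result: Bandit Feedback}

\begin{theorem}\label{thm:bandit}
Assume A.1--A.5 and \eqref{eq:param}, take $\zeta=1/T\le r$, and let
\[
K'=\frac{4d^2G^2}{\omega}+C^2,\qquad M=\frac{\sqrt m\,\tG RC}{r},\qquad N=\frac{(R+r\sqrt n)G}{r}.
\]
With bandit feedback \eqref{eq:bandit},
\begin{equation}\label{eq:b1}
\E F(\ax)-F^*\le\varepsilon':=\frac{2R^2}{a\sqrt T}+\frac{aK'}{\sqrt T}+\frac{2M}{\delta a\sqrt T}+\frac{2N}{T},
\qquad
\E\big\|[g(\ax)]^+\big\|^2\le2\rho(\varepsilon'+2GR).
\end{equation}
In particular, for every pair of neighbors,
\begin{align}
\E g_{ij}(\ax_i,\ax_j)\le{}&\frac{\sqrt{4GR/a}+\sqrt{4\delta a(N+GR)}}{T^{1/4}}+\frac{\sqrt{4N/a}}{T^{3/4}}\notag\\
&+\frac{\sqrt{2K'+4M/(\delta a^2)+4R^2\delta}+\sqrt{2\delta a^2K'+4M}}{\sqrt T}+\frac{2R}{a\sqrt T}.\label{eq:b2}
\end{align}
\end{theorem}

In \cite[Theorem~2]{SCDB21}, the range of $\delta$ is \eqref{eq:old} with $32$ in place of $8$, so it again lies within \eqref{eq:param}. The bounds stated there are $\varepsilon'$ and \eqref{eq:b2} with $GR$ and $N$ doubled and $K'$ increased to $16d^2(1+m)G^2/\omega^2+C^2$, except that the last term of \eqref{eq:b2} is missing. That term is present, as $2R/\eta$ before division by $T$, in the next-to-last display of their proof. Appendix~\ref{sec:app} shows that it is needed.

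\subsection{Convergence analysis}

\subsubsection{Preliminaries}

We use the identity behind the gradient estimator of Flaxman, Kalai and McMahan \cite{FKM05}. It is the divergence theorem on the unit ball, whose surface area is $d$ times its volume.

\begin{fact}\label{fact:div}
Let $\phi$ be Lipschitz on the closed ball of radius $\zeta$ about $z\in\R^d$. If $u$ is uniform on the unit sphere and $w$ is uniform on the unit ball, then $\frac d\zeta\E[\phi(z+\zeta u)u]=\E\nabla\phi(z+\zeta w)$.
\end{fact}

\subsubsection{Proof of Theorem \ref{thm:bandit}}

We check \eqref{eq:hyp} at the comparison point of \cite{SCDB21}, namely $y_i=(1-\alpha)x_i^*+\alpha y_0$. It lies in $\Y^n$, and $\|y-x^*\|\le2\alpha R$.

The vector $v_i^t$ is $d\,u_i^t$ times the average of $\ip{\nabla f_i(x_i^t+\tau u_i^t,\xi_i^t)}{u_i^t}$ over $\tau\in[-\zeta,\zeta]$. By Jensen's inequality and A.3, $\E\|v_i^t\|^2\le d^2G_i^2$, so we may take $\Gamma=dG$.

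Let $w$ have $n$ blocks, each uniform on the unit ball. By the symmetry $u\mapsto-u$ and Fact~\ref{fact:div} applied to each $F_i$, we have $\E[v^t\mid x^t]=\E_w\nabla F(x^t+\zeta w)$. Convexity then gives
\[
\E\big[\ip{v^t}{x^t-y}\mid x^t\big]\ge\E_wF(x^t+\zeta w)-\E_wF(y+\zeta w)\ge F(x^t)-F^*-G(2\alpha R+\zeta\sqrt n),
\]
where the last step uses Jensen's inequality on the first term and the Lipschitz bound on the second. Note that $G(2\alpha R+\zeta\sqrt n)\le2N/T$.

By \eqref{eq:dual}, $\|\lambda^{t+1}\|\le(1-\theta)\|\lambda^t\|+\eta C$, so $\|\lambda^t\|\le C/(\delta\eta)$ by induction. As $g(x^*)\le0$,
\[
\ip{\lambda^t}{g(y)}\le\ip{\lambda^t}{g(y)-g(x^*)}\le\frac C{\delta\eta}\cdot\sqrt m\,\tG\cdot2\alpha R=\frac{2M}{\delta a\sqrt T}.
\]
By \eqref{eq:convex}, the hypothesis \eqref{eq:hyp} therefore holds with $\beta=\frac{2M}{\delta a\sqrt T}+\frac{2N}T$, and Lemma~\ref{lem:main} yields \eqref{eq:b1} as before. The quantity $2\rho(\varepsilon'+2GR)$ equals the right side of \eqref{eq:expand}, with $K'$ in place of $K$, plus
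\[
2\rho\beta=\frac{4M+4M/(\delta a^2)}{T}+\frac{4\delta aN+4N/a}{T^{3/2}} .
\]
Bounding $4\delta aN/T^{3/2}$ by $4\delta aN/\sqrt T$ and taking square roots gives \eqref{eq:b2}.\hfill$\square$

\appendix
\section{Omitted Details from Section \ref{sec:bandit}}\label{sec:app}

We show that the constraint bound printed in \cite[Theorem~2]{SCDB21}, which lacks the term $2R/(a\sqrt T)$, can fail. The rates are not affected.

Take two nodes joined by an edge, with $\X=[-1,1]$, $f_i\equiv0$, $g_{12}=(x_1+x_2)/2$, and $\cC$ the identity. Then $m=2$, and the assumptions hold with $y_0=0$, $r=\tG=1$, $R=C=\sqrt2$, $\omega=\frac12$ and any $G>0$. Given $T\ge100$, choose $a=1/(2\sqrt T)$ and $\delta=400$. Then $\eta T=\frac12$ and
\[
\delta(1-2\delta\eta^2)\ge392>384=32(1+m)\tG^2/\omega^2,
\]
so these parameters are admissible in that theorem.

Start both nodes at $1-1/T$, the right endpoint of $\Y$. Throughout the run, $0\le p_i^t=\lambda_{12}^t\le\eta T=\frac12$. Each node therefore moves by at most $\frac14$ in total, and $g_{12}(\ax_1,\ax_2)\ge\frac34-\frac1T$. On the other hand, $M=2\sqrt2$. As $G\to0$ and then $T\to\infty$, the printed bound tends to $\sqrt{16M/\delta}<0.34$. It thus fails for some large $T$ and small $G$.

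\end{document}
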